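# Serving Well-Spread Ads Without a Forecast: Minimax Regret of Gini-Based Ad Planning under Random-Order Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a publisher that serves $T$ impressions to $n$ guaranteed campaigns and is charged for demand shortfalls and for uneven spreading across audience segments. Impressions arrive in random order from at most $m$ segments, and each is irrevocably assigned a vector of serving probabilities. The publisher knows $T$ and $m$ but has no forecast of the segments. For bounded shortfall penalties and a Gini penalty of any fixed positive weight, we prove that the minimax regret against the best plan in hindsight is
$$\Theta\big(\sqrt{nT}+(nmT)^{1/3}\big)$$
whenever $3\le n\le m\le T$ and $T\ge100n$. The upper bound holds for every law-invariant, convex, Lipschitz measure of spread. It is $O(n^{1/3}T^{2/3})$ even if no segment is seen twice. Our algorithm rests on a sampling theorem for the same class of measures: $O(n/\varepsilon^2)$ sampled impressions yield a stateless serving rule whose expected cost is within $\varepsilon T$ of optimal, however many segments there are. It then keeps serving outdated rules on purpose, so that all segments receive nearly the same mixture of rules.

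**Key words:** Online Advertising, Gini Index, Lorenz Curve, Minimax Regret, Sample Complexity

## 1. Introduction

A buyer of guaranteed display advertising expects an agreed number of impressions, drawn evenly from the audience it has chosen. Lejeune and Turner (2019) measure evenness with the Gini coefficient and formulate a planning model that balances it against shortfalls. Their model takes the size of every audience segment as input. They also sketch an online algorithm that replays segment prices computed from a forecast, and leave its formal analysis open.

Segment-level forecasts are a demanding input. With $n$ campaigns there can be $2^n$ segments, and much of the traffic may come from segments never seen before. Learning while serving raises a further difficulty. A Gini coefficient compares the rate given to one segment with the rates given to all others, so moving to a better plan can itself create inequality.

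We determine, up to constant factors, what the absence of a forecast costs when arrivals are in random order and spread is measured on serving probabilities. Our upper bounds hold for bounded shortfall penalties and all law-invariant, convex, Lipschitz spread measures. We

1. give a policy with regret $O(\sqrt{nT}+(nmT)^{1/3})$ that knows only the contracts, the horizon $T$, and a bound $m$ on the number of segments;
2. prove a matching lower bound for the Gini penalty at every fixed positive weight, when $3\le n\le m\le T$ and $T\ge100n$;
3. show that $O(n/\varepsilon^2)$ samples suffice to plan within $\varepsilon T$ in expectation, and that this order is optimal for the Gini penalty when $n\ge3$; and
4. show that, for known supplies, a plan within $O(\varepsilon T)$ of optimal can be stored in $O(\varepsilon^{-1}\log(2n/\varepsilon))$ entries per campaign.

The regret has two regimes. Up to $m=\sqrt{nT}$, finer segmentation does not change its order. Beyond that point it grows like $m^{1/3}$, reaching $n^{1/3}T^{2/3}$ at $m=T$.

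Section 2 reviews the literature, and Section 3 states the model and the main theorem. Section 4 gives two properties of the objective. Sections 5 and 6 present the sampling method and the online algorithm, and Section 7 gives extensions. The main proofs are in the appendices.

## 2. Background

### 2.1. Advertising Background

Representative allocations were formalized by Ghosh et al. (2009). For separable penalties such as the quadratic one, Vee et al. (2010) showed how to compute from a sample a compact plan that also serves unseen users. Chen et al. (2012) and Bharadwaj et al. (2012) developed this approach into ad servers. The Gini penalty couples all pairs of segments and is not strictly convex, so this theory does not cover it. The online algorithm of Lejeune and Turner (2019, Appendix D) instead stores prices for every segment.

### 2.2. Online Allocation Background

Devanur and Hayes (2009) learn prices once from a random prefix of the arrivals. Agrawal et al. (2014) do better by relearning at doubling times, a schedule that we borrow.

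The closest general results are those of Agrawal and Devanur (2015) and Balseiro et al. (2021). They obtain regret of order $\sqrt T$ for a known concave function of an aggregate vector of fixed dimension. Celli et al. (2021) apply this framework to an advertiser with a known target distribution over user categories. In our problem the aggregate has a coordinate for each targeted segment–campaign pair, and the objective depends on the unknown segment sizes. For penalties like the Gini, the general bounds grow polynomially with the dimension. Our lower bound shows that no $O(\sqrt T)$ guarantee can be uniform in $m$.

Gupta and Kamble (2021) study the tension between learning and consistent treatment over time. Procaccia et al. (2024) obtain a $T^{2/3}$ rate in fair division with bandit feedback. Feedback in our problem is complete, and the loss comes from rates that can no longer be corrected.

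We use several standard tools. These are the comparison of Lorenz curves through concave test functions (Atkinson 1970), online gradient ascent (Zinkevich 2003), its use to approach a target set (Abernethy et al. 2011, Agrawal and Devanur 2015), and Le Cam's two-point method.

## 3. Model

### 3.1. Gini-Based Model

We follow the notation of Lejeune and Turner (2019). A *market* has $T$ impressions, partitioned into at most $m\le T$ nonempty segments. Segment $i$ contains $s_i$ impressions and is targeted by the campaigns in $\Gamma(i)\subseteq\{1,\dots,n\}$. Campaign $j$ has demand $d_j\ge0$, shortfall penalty $p_j\in[0,L]$, targeted segments $\Gamma(j)$, and audience size $\hat s_j=\sum_{i\in\Gamma(j)}s_i$.

Let $\Delta(S)$ be the set of nonnegative vectors that are supported on $S$ and sum to at most 1. A *plan* $x$ chooses $x_i\in\Delta(\Gamma(i))$ for each segment and delivers $w_j=\sum_i s_ix_{ij}$ to campaign $j$. Let $X_j$ be the rate $x_{ij}$ at a uniformly random impression of $j$'s audience, with $X_j=0$ if that audience is empty. The planning problem is
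$$Z^*=\min_{x:\ w\le d}Z(x),\qquad Z(x)=\sum_j\big[p_j(d_j-w_j)+\hat s_jD_j(X_j)\big].$$
The Gini model (SG) of Lejeune and Turner is the case $D_j(X)=\frac\alpha2\mathbb E|X-X'|$, where $X'$ is an independent copy of $X$.

**Definition 1 (Admissible Measure).** A functional $D$ of $[0,1]$-valued random variables is *admissible* if it depends only on the law, is convex, has $D(0)=0$, and satisfies $|D(X)-D(Y)|\le L\,\mathbb E|X-Y|$. For $\kappa>0$, it is *$\kappa$-sensitive* if it also vanishes on constants and satisfies $D(X)\ge\kappa\min_z\mathbb E|X-z|$.

Sensitivity implies $\kappa\le L$. The Gini penalty is admissible for $L\ge\alpha$ and is $(\alpha/2)$-sensitive. For suitable constants, the mean absolute deviation is also admissible and sensitive, and the variance is admissible. We do not treat penalties centered at a supply-dependent target, such as the quadratic baseline of Lejeune and Turner.

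### 3.2. Online Model

The market is fixed but unknown, and its impressions arrive in uniformly random order. The publisher knows $T$, $m$, and the contracts $(p_j,d_j,D_j)$. At each arrival it sees the segment label $i$ and the set $\Gamma(i)$, and irrevocably chooses serving probabilities in $\Delta(\Gamma(i))$.

The delivered rate $x_i$ is the average of these vectors over the arrivals from segment $i$. We require $w\le d$ on every run. The *regret* of a policy, which may be randomized, is $\mathbb EZ(x)-Z^*$. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

**Theorem 1.**

*(i) For all admissible $D_1,\dots,D_n$, the policy of §6 has regret at most*
$$CL\big(\sqrt{nT}+(nmT)^{1/3}\big)$$
*in every market.*

*(ii) Let all campaigns use the same $\kappa$-sensitive measure, and let $3\le n\le m\le T$ and $T\ge100n$. There are penalties and demands for which every policy has regret at least*
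$$c\kappa\big(\sqrt{nT}+(nmT)^{1/3}\big)$$
*in some market.*

Part (i) also covers i.i.d. arrivals, by conditioning on the multiset of arrivals. Dividing all costs by $L$, we assume $L=1$ from now on.

## 4. Model Properties

We first remove the demand constraints. Define
$$f_j(w)=p_j(d_j-w)^++(w-d_j)^+,\qquad F(x)=\sum_j\big[f_j(w_j)+\hat s_jD_j(X_j)\big].$$

**Proposition 1.** *The function $F$ is convex, and $|F(x)-F(x')|\le2\sum_is_i\|x_i-x_i'\|_1$. If $0\le x'\le x$ and $w_j'=\min(w_j,d_j)$ for all $j$, then $Z(x')\le F(x)$. Moreover, $\min_xF(x)=Z^*$.*

A policy may therefore work with $F$ and stop serving each campaign when its demand is met. We call this *truncation*.

The second property compares plans in different markets, such as a population and a sample from it. A *profile* $P$ consists of an audience share $\sigma_j\in[0,1]$ and a rate variable $X_j$ for each campaign, with $\sum_j\sigma_j\mathbb EX_j\le1$. Rate variables take finitely many values in $[0,1]$, with rational probabilities. The *value* and *tails* of $P$ are
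$$V(P)=\sum_j\Big[\tfrac1Tf_j(T\sigma_j\mathbb EX_j)+\sigma_jD_j(X_j)\Big],\qquad H_j(\theta)=\sigma_j\Pr(X_j>\theta).$$
A plan $x$ has a profile with $\sigma_j=\hat s_j/T$ and value $F(x)/T$.

We regard $H$ as an element of $L^2([0,1])^n$, with inner product $\langle u,H\rangle=\sum_j\int_0^1u_jH_j$ and norm $\|\cdot\|$. Let $U$ be the closed convex set of $n$-tuples of nonincreasing functions from $[0,1]$ to $[-1,1]$. Each $u\in U$ has $\|u\|\le\sqrt n$.

**Proposition 2.** *For profiles $P$ and $P'$, let $h=\big(\sum_j(\sqrt{\sigma_j}-\sqrt{\sigma_j'})^2\big)^{1/2}$. Then*
$$V(P)-V(P')\le2\sup_{u\in U}\langle u,H'-H\rangle+4(h^2+2h).$$

## 5. Sampling Method

### 5.1. Key Algorithmic Ideas

A *rule* $\rho$ maps every set $S$ of campaigns to a vector $\rho(S)\in\Delta(S)$. It defines the plan $x_i^\rho=\rho(\Gamma(i))$, including on segments that were never sampled.

We solve the planning problem on a sample and keep only the tails of the solution. These describe the volumes and Lorenz curves that we aim to deliver. We then learn a rule that approximately delivers them, or improves on them, in the population. By Proposition 2, it suffices to test the rule against each $u\in U$. We read $u_j(\theta)$ as campaign $j$'s bid for more of an impression of which it already holds a share $\theta$.

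**Definition 2 (Priority List).** A *priority list* is a finite sequence of pairs (campaign, amount). An impression targeted by $S$ starts with one unit of probability and goes through the list. Each entry whose campaign is in $S$ receives its amount, or whatever probability remains if that is less.

A tuple $u\in U$ of step functions defines a list. Its entries are the steps of positive height, in decreasing order of height with ties broken by index, and the amounts are the step lengths. Write $v(u,S)$ for the resulting allocation.

### 5.2. Algorithm

The input is the target sets $S_1,\dots,S_{2N}$ of $2N$ independent, uniformly drawn impressions, where $N\ge n$. Set $\varepsilon=\sqrt{n/N}$.

1. **Choose the curves.** Treat $S_1,\dots,S_N$ as $N$ segments of weight $T/N$ each, and minimize $F$ over $y_r\in\Delta(S_r)$. Let $\hat P$ be the profile of the solution. Its tails are $\hat H_j(\theta)=\frac1N\#\{r:y_{rj}>\theta\}$.
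2. **Learn the bids.** Start from $u^1=0$. For $k=1,\dots,N$, set
$$g^k_j(\theta)=\hat H_j(\theta)-\mathbf 1\{v_j(u^k,S_{N+k})>\theta\},\qquad u^{k+1}=\Pi_U(u^k+\varepsilon g^k),$$
where $\Pi_U$ is the metric projection onto $U$.
3. **Average.** Return $\rho(S)=\frac1N\sum_{k=1}^Nv(u^k,S)$.

The projection of a step function is again a step function, because averaging over its steps preserves $U$ and does not increase the distance. For the Gini penalty, Step 1 is a linear program. Step 2 needs only sorting and bounded isotonic regression.

**Theorem 2.**

*(i) For admissible measures and $N\ge n$, every market satisfies $\mathbb EF(x^\rho)\le Z^*+CT\sqrt{n/N}$.*

*(ii) For a common $\kappa$-sensitive measure and $N\ge n\ge3$, there are a horizon and contracts for which every method that turns $2N$ samples into a rule has expected excess cost at least $c\kappa T\sqrt{n/N}$ in some market.*

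The number of segments does not appear because the best total bid is an average of indicators of halfspaces in $\mathbb R^n$. Halfspaces have VC dimension $n+1$.

### 5.3. Solution Structure

The learned rule is an average of $N$ lists. When supplies are known, one short list suffices.

**Theorem 3.** *For admissible measures, every market and every $\varepsilon\in(0,1]$, there is a priority list with at most $1+\log(n/\varepsilon)/\log(1+\varepsilon)$ entries per campaign whose plan satisfies $F(x)\le Z^*+9\varepsilon T$.*

A list with one entry per campaign has the form of the high-water-mark plan of Chen et al. (2012). General lists are fixed-path rationing rules in the sense of Moulin (1999). The proof extends the observation of Lejeune and Turner (2019, Theorem EC.1) that optimal rates decrease with segment prices.

## 6. Online Algorithm

### 6.1. Key Algorithmic Ideas

Rules learned at different times may all be nearly optimal and yet very different from one another. By convexity, this is harmless if every segment receives the same mixture of rules. Random arrivals do not produce equal mixtures in small segments.

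We therefore stop learning at a time $\tau$ and use the remaining arrivals to equalize the mixtures. Service already given under an early rule cannot be withdrawn, so we give other segments more of that rule. A rule learned from $t$ arrivals receives weight proportional to $t^{3/4}$. This exponent makes both the learning errors and the unrepaired imbalances geometrically summable.

### 6.2. Algorithm

If $T<10n$, serve nothing. Otherwise set $t_\ell=2^{\ell+1}n$ for $\ell\ge0$, and let $\tau=t_K$ be the largest of these numbers not exceeding
$$\tau^*=\min\big\{T/5,\ (nT^4/m^2)^{1/3}\big\}.$$
For $0\le\ell\le K$, let $\omega_\ell=t_\ell^{3/4}\big/\sum_{k=0}^Kt_k^{3/4}$.

**(Learn)** Phase 0 consists of the first $t_0$ arrivals and uses the rule $\rho^0=0$. Phase $\ell=1,\dots,K$ consists of arrivals $t_{\ell-1}+1,\dots,t_\ell$. It uses the rule $\rho^\ell$ obtained by §5.2 from the first $t_{\ell-1}$ arrivals, resampled as described in Appendix C.

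**(Repair)** Let $N_{i\ell}$ count the arrivals from segment $i$ in phase $\ell$, and initialize $c_{i\ell}=N_{i\ell}$. For each arrival from segment $i$ after time $\tau$, choose $\lambda$ so that the numbers $q_\ell=(\omega_\ell\lambda-c_{i\ell})^+$ sum to 1. Propose the vector $\sum_\ell q_\ell\rho^\ell(\Gamma(i))$, and add $q_\ell$ to $c_{i\ell}$.

**(Truncate)** At all times, reduce each campaign's proposed probability to its remaining demand if necessary. This does not affect the counters.

**Proposition 3.** *For admissible measures and $T\ge10n$, the regret is at most $CT\sqrt{n/\tau}+32m\tau/T$.*

### 6.3. Practical Implications

Continual re-solving is not a safe substitute for this policy. Suppose that each arrival is served at the rates that are optimal for its target set on the traffic seen so far, without regard to the rates already delivered. Appendix D.4 shows that this policy can have regret linear in $T$ under the Gini penalty, with $n=3$ and $m=T$.

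## 7. Extensions

**All segmentations at once.** Run the policy with each impression treated as its own segment. Afterward, group the impressions in any way that keeps target sets constant within groups, for example by time period or by a hidden attribute. Averaging rates within groups cannot raise an admissible measure, because the averaged vector is a convex combination of permutations of the original. Grouping also cannot lower the hindsight optimum. Hence the expected maximum regret over all such groupings is $O(n^{1/3}T^{2/3})$ for $n\le T$.

**Realized impressions.** Suppose that demands are integers and that costs are computed from the ads actually shown. For each segment, track proposed mass minus displays for each eligible ad and for a "no ad" option. At each arrival, add the untruncated proposal and select the option with the largest deficit. Then truncate.

After each selection, the deficits exceed $-1$ and sum to zero, so their $\ell_1$ norm is at most $2(|\Gamma(i)|+1)$. By Proposition 1, the regret bound increases by at most $8\sum_i|\Gamma(i)|$. The lower bound is unchanged, even against the best integral plan, because the comparison plans in Appendix D are integral. We do not claim that the additional term is necessary.

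## 8. Conclusions

Under random-order arrivals, Gini-based serving probabilities can be chosen nearly optimally without a forecast, however finely the audience is segmented. In the range of Theorem 1, the worst-case loss has order $\sqrt{nT}+(nmT)^{1/3}$. The second term is the cost of early decisions in segments that do not return often enough to be corrected. The exact rates for realized impressions and for the full multi-period objective of Lejeune and Turner remain open.

## Appendix A: Proofs of Model Properties

### A.1. Proof of Proposition 1

Each $f_j$ and each $D_j$ is convex and 1-Lipschitz, which gives the first claim. Passing from $x$ to $x'$ leaves campaign $j$ with shortfall $(d_j-w_j)^+$. It raises the spread cost by at most $\sum_is_i(x_{ij}-x'_{ij})=(w_j-d_j)^+$. Hence $Z(x')\le F(x)$. Every plan has such an $x'$, and $F=Z$ when $w\le d$, so $\min F=Z^*$. ∎

In particular, every plan satisfies $F(x)\le Z^*+4T$.

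### A.2. Proof of Proposition 2

For rate variables $X$ and $Y$, let
$$\delta(X,Y)=\sup_u\int_0^1u(\theta)\big[\Pr(Y>\theta)-\Pr(X>\theta)\big]\,d\theta,$$
where $u$ ranges over nonincreasing functions from $[0,1]$ to $[-1,1]$. Taking $u=\pm1$ shows that $|\mathbb EX-\mathbb EY|\le\delta(X,Y)$.

**Lemma A.1.** *If $D$ is admissible, then $D(X)-D(Y)\le\delta(X,Y)$.*

*Proof.* Represent the two laws by nondecreasing vectors $a,b\in[0,1]^k$ with equally likely coordinates. Then $D$ is a symmetric convex function on $[0,1]^k$. Extend it to $\mathbb R^k$ by
$$\tilde D(v)=\min_{v'\in[0,1]^k}\big\{D(v')+\|v-v'\|_1/k\big\}.$$
This extension is symmetric, convex and $(1/k)$-Lipschitz in $\ell_1$. It therefore has a subgradient $g/k$ at $a$, with $g\in[-1,1]^k$.

Sorting $g$ in nondecreasing order leaves the conjugate $\tilde D^*(g/k)$ unchanged and does not decrease $g\cdot a$. Equality in the Fenchel–Young inequality is thus preserved, so we may take $g$ nondecreasing.

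Since $b$ and $g$ are both nondecreasing, there is a convex 1-Lipschitz function $\psi$ with $g_r\in\partial\psi(b_r)$ for every $r$. For example, take slope $-1$ below $b_1$, slope $g_r$ on $(b_r,b_{r+1})$, and slope $1$ above $b_k$. Then
$$D(X)-D(Y)\le\frac1k\sum_rg_r(a_r-b_r)\le\mathbb E\psi(X)-\mathbb E\psi(Y)\le\delta(X,Y),$$
where the last step uses $u=-\psi'$. ∎

Write $V_j(\sigma,X)$ for the $j$th term of $V$. By the lemma and the Lipschitz property of $f_j$,
$$V_j(\sigma_j,X_j)-V_j(\sigma_j,X_j')\le2\sigma_j\delta(X_j,X'_j)\le2\sup_{u_j}\int u_j(H_j'-H_j)+2|\sigma_j-\sigma_j'|\,\mathbb EX_j'.$$
Since $|D_j(X'_j)|\le\mathbb EX_j'$, we also have
$$V_j(\sigma_j,X_j')-V_j(\sigma_j',X_j')\le2|\sigma_j-\sigma_j'|\,\mathbb EX_j'.$$
Put $e_j=|\sqrt{\sigma_j}-\sqrt{\sigma_j'}|$, so that $|\sigma_j-\sigma_j'|\le e_j^2+2e_j\sqrt{\sigma_j'}$. Cauchy–Schwarz and $\mathbb EX'_j\le1$ give
$$\sum_j|\sigma_j-\sigma_j'|\,\mathbb EX_j'\le h^2+2h\Big(\sum_j\sigma'_j\mathbb EX_j'\Big)^{1/2}\le h^2+2h.$$
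Summing over $j$ proves the proposition. ∎

## Appendix B: Sampling Method

### B.1. Proof of Theorem 2(i)

Let $S$ be the target set of a uniformly random impression. Let $\sigma_j$ and $\hat\sigma_j$ be the audience shares in the population and in the first $N$ samples, and define $h$ from them. If $\sigma_j>0$, then
$$\mathbb E(\sqrt{\hat\sigma_j}-\sqrt{\sigma_j})^2\le\mathbb E(\hat\sigma_j-\sigma_j)^2/\sigma_j\le1/N.$$
If $\sigma_j=0$, then $\hat\sigma_j=0$. Thus $\mathbb Eh^2\le\varepsilon^2\le1$, and
$$4\,\mathbb E(h^2+2h)\le12\varepsilon.\tag{1}$$

**Step 1: The sample optimum is not too expensive.** Let $H^*$ be the tails of a minimizer of $F$. Let $\tilde H$ be the tails of its restriction to the first $N$ sampled impressions. Each $\tilde H_j(\theta)$ is an average of $N$ independent indicators with mean $H_j^*(\theta)$. Therefore
$$\mathbb E\|\tilde H-H^*\|^2\le\frac1N\sum_j\int H_j^*\le\frac1N,$$
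and so $\mathbb E\sup_{u\in U}\langle u,H^*-\tilde H\rangle\le\varepsilon$. The restriction is feasible for the sample problem. Proposition 2 and (1) give
$$\mathbb EV(\hat P)\le Z^*/T+14\varepsilon.\tag{2}$$

**Step 2: The sample curves are nearly attainable.** Let $u\in U$ consist of step functions, and let $a_j(\beta)$ be the length of $\{\theta:u_j(\theta)>\beta\}$. Every $y\in\Delta(S)$ satisfies
$$\sum_j\int_0^{y_j}u_j\le\int_0^1\sum_{j\in S}\min\{y_j,a_j(\beta)\}\,d\beta\le\int_0^1\min\Big\{1,\sum_{j\in S}a_j(\beta)\Big\}\,d\beta=:\Phi(u,S).\tag{3}$$
Both inequalities are equalities for $y=v(u,S)$. Indeed, the list contains only positive bids, and the bids above any $\beta$ form a prefix of it. Next,
$$\Phi(u,S)=\int_0^1\!\!\int_0^1\mathbf 1\Big\{\sum_{j\in S}a_j(\beta)>\theta\Big\}\,d\theta\,d\beta.$$
Identify $S$ with its indicator vector in $\mathbb R^n$. Let $\xi$ be the largest absolute difference, over halfspaces, between the empirical probability under $S_1,\dots,S_N$ and the true probability. By (3), simultaneously for all such $u$,
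$$\langle u,\hat H\rangle=\frac1N\sum_r\sum_j\int_0^{y_{rj}}u_j\le\frac1N\sum_r\Phi(u,S_r)\le\mathbb E_S\Phi(u,S)+\xi.\tag{4}$$
For a class of sets of VC dimension $d\ge1$, the expected uniform deviation on $N$ independent samples is at most $C\sqrt{d/N}$ (Vershynin 2018, Theorem 8.3.23). Hence $\mathbb E\xi\le C\varepsilon$.

**Step 3: The learned rule approaches these curves.** We have
$$\|g^k\|^2\le\sum_j\int\hat H_j+\sum_jv_j(u^k,S_{N+k})\le2.$$
Projection is nonexpansive, so every $u\in U$ satisfies
$$\|u^{k+1}-u\|^2\le\|u^k-u\|^2-2\varepsilon\langle u-u^k,g^k\rangle+2\varepsilon^2.$$
Summing over $k$ and using $\|u\|^2\le n=\varepsilon^2N$ gives
$$\sup_{u\in U}\frac1N\sum_k\langle u,g^k\rangle\le\frac1N\sum_k\langle u^k,g^k\rangle+\frac{3\varepsilon}2.\tag{5}$$

Let $H^k_j(\theta)=\Pr_S(v_j(u^k,S)>\theta)$ and $\bar g^k=\hat H-H^k$. Then $\bar g^k$ is the conditional mean of $g^k$ given the preceding samples. The equality case of (3) gives $\langle u^k,H^k\rangle=\mathbb E_S\Phi(u^k,S)$. By (4),
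$$\mathbb E\langle u^k,g^k\rangle=\mathbb E\langle u^k,\bar g^k\rangle\le\mathbb E\xi.$$
The martingale differences $g^k-\bar g^k$ have mean square norm at most 1. Therefore
$$\mathbb E\sup_{u\in U}\Big\langle u,\frac1N\sum_k(\bar g^k-g^k)\Big\rangle\le\sqrt{n/N}=\varepsilon.$$

Let $H^\rho$ be the tails of $x^\rho$. For $u\in U$, the function $y\mapsto\int_0^yu_j$ is concave. Jensen's inequality gives
$$\langle u,H^\rho\rangle=\mathbb E_S\sum_j\int_0^{\rho_j(S)}u_j\ge\frac1N\sum_k\langle u,H^k\rangle.$$
Combining these estimates with (5),
$$\mathbb E\sup_{u\in U}\langle u,\hat H-H^\rho\rangle\le\mathbb E\xi+\tfrac52\varepsilon.$$
Finally, Proposition 2 with (1) and (2) yields $\mathbb EF(x^\rho)/T\le Z^*/T+31\varepsilon+2\,\mathbb E\xi$. ∎

### B.2. Proof of Theorem 3

Let $x$ minimize $F(x)+\varepsilon\sum_{i,j}s_ix_{ij}^2$ over plans. Then $F(x)\le Z^*+\varepsilon T$. By Slater's condition, the constraints $\sum_jx_{ij}\le1$ have Lagrange multipliers $s_i\beta_i\ge0$. For each $j$, the rates $(x_{ij})_{i\in\Gamma(j)}$ thus minimize
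$$f_j(w_j)+\hat s_jD_j(X_j)+\sum_{i\in\Gamma(j)}s_i(\varepsilon x_{ij}^2+\beta_ix_{ij})$$
over the unit cube.

Suppose that $\beta_h\ge\beta_i$ and $x_{hj}>x_{ij}$ for some $h,i\in\Gamma(j)$. Replace the two rates by their supply-weighted mean. This preserves $w_j$ and does not raise the price term. It does not raise $D_j$, by convexity and law invariance, and it strictly lowers the quadratic term. This contradicts optimality, so $\beta_h\ge\beta_i$ implies $x_{hj}\le x_{ij}$.

Define $a_j(\beta)=\max\{x_{ij}:i\in\Gamma(j),\ \beta_i\ge\beta\}$, with an empty maximum equal to 0. Then $a_j$ is nonincreasing, and $a_j(\beta_i)=x_{ij}$ for $i\in\Gamma(j)$. Round $a_j$ down to the grid $\{0\}\cup\{(\varepsilon/n)(1+\varepsilon)^k:k\ge0\}$, obtaining $a'_j$.

Go through the distinct prices $\beta$ in decreasing order. At each price, append the entries needed to raise every campaign's cumulative amount to $a_j'(\beta)$. Each campaign has at most one entry per positive grid point in $[0,1]$.

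After the entries for $\beta_i$, segment $i$ holds the rounded version of $x_i$, which is within $2\varepsilon$ of $x_i$ in $\ell_1$. If $\beta_i=0$, the list has ended. Otherwise complementary slackness gives $\sum_jx_{ij}=1$, so later entries add at most $2\varepsilon$. By Proposition 1, the list's plan has penalized cost at most $F(x)+8\varepsilon T$. ∎

## Appendix C: Proofs of Proposition 3 and Theorem 1(i)

If $T<10n$, the regret is at most $4T\le4\sqrt{10nT}$. Assume $T\ge10n$. Since $m\le T$, we have $\tau^*\ge2n$. Thus $\tau$ exists, and $\tau^*/2<\tau\le\tau^*$.

**The rules.** A random prefix of length $t$ can simulate $t$ independent uniform impressions. When $k$ distinct arrivals have been used, repeat a uniformly chosen one with probability $k/T$, and otherwise take the next arrival. Conditionally on the earlier draws, every impression then has probability $1/T$.

Let $x^\ell$ be the plan of $\rho^\ell$. Apply Theorem 2(i) with $N=t_\ell/4\ge n$ for $\ell\ge1$, and the bound $F\le Z^*+4T$ for $\ell=0$. In both cases,
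$$\mathbb EF(x^\ell)\le Z^*+CT\sqrt{n/t_\ell}.$$

**The common mixture.** Summing geometric series gives
$$\tfrac25(t_\ell/\tau)^{3/4}\le\omega_\ell\le(t_\ell/\tau)^{3/4},\qquad\sum_\ell(t_\ell/\tau)^{1/4}\le6.4.\tag{6}$$
Let $\bar x=\sum_\ell\omega_\ell x^\ell$. The weights are deterministic, so convexity and (6) give
$$\mathbb EF(\bar x)-Z^*\le CT\sqrt{n/\tau}\,\sum_\ell(t_\ell/\tau)^{1/4}\le CT\sqrt{n/\tau}.\tag{7}$$

**The repair.** Each update replaces $c_{i\ell}$ by $\max(c_{i\ell},\omega_\ell\lambda)$. At the end, therefore, $c_{i\ell}=\max(N_{i\ell},\omega_\ell\lambda_i)$, where $\lambda_i$ is the largest level used for segment $i$, or 0 if none was used. Since $\sum_\ell c_{i\ell}=s_i$, we have $\lambda_i\le s_i$. It follows that
$$\sum_\ell|c_{i\ell}-\omega_\ell s_i|=2\sum_\ell(c_{i\ell}-\omega_\ell s_i)^+\le2\sum_\ell(N_{i\ell}-\omega_\ell s_i)^+.\tag{8}$$

The count $N_{i\ell}$ is hypergeometric, with mean and variance at most $s_it_\ell/T$. By (6) and $\tau\le T/5$, we have $\omega_\ell\ge2t_\ell/T$. Hence $\omega_\ell s_i-\mathbb EN_{i\ell}\ge\omega_\ell s_i/2$. The inequality
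$$(v-b)^+\le v^2/(4b)\qquad(b>0),\tag{9}$$
applied to $v=N_{i\ell}-\mathbb EN_{i\ell}$, gives
$$\mathbb E(N_{i\ell}-\omega_\ell s_i)^+\le\frac{t_\ell}{2\omega_\ell T}\le\frac{5\tau}{4T}(t_\ell/\tau)^{1/4}.$$
This bound does not depend on $s_i$. By (6), the expectation of the left side of (8) is at most $16\tau/T$.

The plan before truncation satisfies $s_ix_i=\sum_\ell c_{i\ell}x_i^\ell$. Since $\|x^\ell_i\|_1\le1$, we obtain
$$\mathbb E\sum_is_i\|x_i-\bar x_i\|_1\le16m\tau/T.$$
Proposition 1 and (7) now prove Proposition 3. Our choice of $\tau$ gives $m\tau/T\le(nmT)^{1/3}$ and $T\sqrt{n/\tau}\le C\big(\sqrt{nT}+(nmT)^{1/3}\big)$, which proves Theorem 1(i). ∎

## Appendix D: Lower Bounds

### D.1. A Three-Campaign Block

Let $\gamma=\kappa/2$. A *block* has $T'$ impressions. Each has a sign $\eta_t\in\{-1,1\}$, which is constant within segments. The block has three campaigns, each with demand $T$:

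- campaign $A$ targets the whole block and has penalty $\frac12$;
- campaign $B_+$ targets the positive impressions and has penalty $\frac12-\gamma$;
- campaign $B_-$ targets the negative impressions and has penalty $\frac12+\gamma$.

Let $a_t$ be the probability given to $A$ at the block's $t$th arrival, and let $r_t$ be $A$'s final rate in that arrival's segment. Let $z$ be a median of the $r_t$. Put $W=\sum_t\eta_t$ and $y=\mathbf 1\{W>0\}$.

Measure savings relative to the plan that gives everything to $B_\pm$, which has no spread cost. Spread costs are nonnegative, and $\sum_t\eta_ta_t=\sum_t\eta_tr_t$. The policy therefore saves at most
$$\gamma\sum_t\eta_tr_t-\kappa\sum_t|r_t-z|\le\gamma zW-\gamma\sum_t|r_t-z|.$$
Giving everything to $A$ saves $\gamma W$, so the optimum saves at least $\gamma yW$. The block's excess cost $R$ thus satisfies
$$R\ge\gamma\Big(|W|\,|z-y|+\sum_t|r_t-z|\Big).\tag{10}$$

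Let $Q$ be a nonempty set of arrivals that is a union of segments. Because $y\in\{0,1\}$, the map $a\mapsto|a-y|$ is affine on $[0,1]$. Hence
$$\sum_{t\in Q}|a_t-y|=\sum_{t\in Q}|r_t-y|\le|Q|\,|z-y|+\sum_t|r_t-z|.$$
Together with (10), this gives
$$R\ge\gamma\min\{1,|W|/|Q|\}\sum_{t\in Q}|a_t-y|.\tag{11}$$

We also need a testing bound. For $\zeta\le\frac12$, the Kullback–Leibler divergence between random signs with means $\zeta$ and $-\zeta$ is $\zeta\ln\frac{1+\zeta}{1-\zeta}\le4\zeta^2$. Suppose that $b=\pm1$ is uniform and that the laws of some data under the two values of $b$ have divergence at most $\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. Every $[0,1]$-valued function $a$ of the data then satisfies
$$\mathbb E\big|a-\tfrac{1+b}2\big|\ge\tfrac14.\tag{12}$$

### D.2. Proof of Theorem 1(ii)

Let
$$g=\lfloor n/3\rfloor,\qquad T'=\lfloor T/g\rfloor\ge256,\qquad M=\lfloor(m-1)/g\rfloor-2.$$
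Then $0\le M\le T'$ and $M+3\ge m/g$. Use $g$ disjoint blocks. Leftover impressions form one untargeted segment, and leftover campaigns target nothing.

Fix an integer $1\le k\le T'/256$ and set $\zeta=1/\sqrt{8k}$. Independently in each block, draw a uniform $b=\pm1$ and then independent signs with mean $b\zeta$. Choose $M$ positions uniformly, independently of the signs, and make them singleton segments with randomly permuted labels. The other impressions form at most two segments, according to sign. Interleave the blocks and the leftover impressions uniformly.

There are at most $g(M+2)+1\le m$ segments. The sequence is exchangeable, so it is a mixture of random-order markets. It suffices to bound the expected excess cost under this mixture, and that cost is additive over blocks.

Fix a block. Condition on the policy's random seed, the interleaving, the other blocks, and the singleton positions and labels. Then $a_t$ depends only on $\eta_1,\dots,\eta_t$. For $t\le k$, the divergence is at most $4k\zeta^2=\frac12$, so (12) applies.

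Put $\Lambda=\zeta T'/2\ge1$. By Chebyshev's inequality, the event $bW\ge\Lambda$ fails with probability at most $4/(\zeta^2T')\le\frac18$. On this event, $y=(1+b)/2$. For any nonempty union of segments $Q$ whose positions are fixed by the conditioning, (11) and (12) therefore bound the conditional mean of $R$ below by
$$\frac\gamma8\min\{1,\Lambda/|Q|\}\,\big|Q\cap\{1,\dots,k\}\big|.\tag{13}$$

*First choice.* Let $Q$ be the whole block and $k=\lfloor T'/256\rfloor$. Then (13) gives $\mathbb ER\ge\gamma\zeta k/16\ge c\gamma\sqrt{T'}$.

*Second choice.* Suppose that $M\ge1$, and let $k=\lfloor(T'^4/(32M^2))^{1/3}\rfloor\ge1$. If $k>T'/256$, then $M\le C\sqrt{T'}$, and the first choice already gives $c\gamma(MT')^{1/3}$.

Otherwise, let $Q$ consist of the singletons among the block's first $k$ arrivals. Its size is hypergeometric, with mean $\mu=kM/T'$ and variance at most $\mu$. The choice of $k$ ensures that $\mu\le\Lambda$. By (13), (9) and $R\ge0$,
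$$\mathbb ER\ge\frac\gamma8\,\mathbb E\min\{|Q|,\Lambda\}\ge\frac\gamma8\Big(\mu-\frac{\mu^2+\mu}{4\Lambda}\Big)\ge\frac{\gamma\mu}{16}\ge c\gamma(MT')^{1/3}.$$

Use the better choice of $k$ in every block. Since $(3T')^{1/3}\le\sqrt{T'}$, the total expected excess cost is at least
$$c\gamma g\Big(\sqrt{T'}+\big((M+3)T'\big)^{1/3}\Big)\ge c\kappa\big(\sqrt{nT}+(nmT)^{1/3}\big).\qquad∎$$

### D.3. Proof of Theorem 2(ii)

Let $g=\lfloor n/3\rfloor$, $q=\lceil4\sqrt{N/g}\,\rceil$ and $T=2qg$. Each of $g$ blocks has a positive segment of size $q+b$ and a negative segment of size $q-b$, where the signs $b$ are independent and uniform.

Given the other blocks' signs, the divergence of the sample between the two values of $b$ is at most $(2N/g)(4/q^2)\le\frac12$. Let $\bar a$ be the mean of $A$'s rates on the two segments, which is a function of the sample and the method's seed. Here $W=2b$, and each segment has at least $q/2$ impressions. Thus (11), with $Q$ the whole block, gives $R\ge\gamma|\bar a-y|$.

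By (12), the total expected excess cost is at least $g\gamma/4=\gamma T/(8q)\ge c\kappa T\sqrt{n/N}$. ∎

### D.4. Continual Re-Solving

Take one block with independent fair signs, and make every impression a singleton. Let $W_t$ be the sum of the first $t$ signs. When $W_t\ne0$, inequality (10) shows that every optimal plan for the observed traffic gives $A$ the constant rate $\mathbf 1\{W_t>0\}$. Once both signs have appeared, the policy of §6.3 serves the next arrival at this rate.

The expected number of times with $W_t=0$ is $O(\sqrt T)$. By the arcsine law, the fraction of times with $W_t>0$ lies in $[\frac14,\frac34]$ with probability tending to $\frac13$. Hence, with probability $\frac13-o(1)$, each of the rates 0 and 1 is used at least $T/4-o(T)$ times. By (10), the expected excess cost is at least $(\gamma/12-o(1))T$, so some market has linear regret. ∎
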